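# Fundamental Performance Limitations for Continuous-Time Averaging over Noisy Links in Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average consensus among $N$ agents that are replaced at Poisson times and communicate permanently, through bounded signals corrupted by white noise. We ask what such a link is worth compared with occasional perfect exchanges. We show that, on every network, no algorithm does better than it could with perfect exchanges occurring at Poisson rates equal to the signal-to-noise ratios of the links. The bounds of Monnoyer de Galland and Hendrickx for Poisson exchanges therefore hold in continuous time. We then consider agents that sense only the mean of all signals, with signal-to-noise ratio $\rho$ per lifetime. For sub-Gaussian values, the number of values that an agent can effectively know is bounded in $N$ if $\rho<16/\pi$. If $\rho>16/\pi$, its optimal time average grows as a power of $N$, whose exponent we determine. For bounded values and $1\le\rho\le N^2$, the optimal relative error is of order $\min\{1,\ \rho^{-1}\ln N+\rho^{-1/2}\}$.

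## I. Introduction

In many multi-agent systems, agents do not exchange messages. Vehicles observe each other's motion, oscillators respond to a common field, and radios receive a superposition of signals. Such systems are often *open*: agents keep joining and leaving, so that the quantity to be computed changes while those who have learned something about it disappear.

Monnoyer de Galland and Hendrickx [1] bounded the error of every averaging algorithm in open systems where agents exchange all their knowledge at discrete times. Their bound depends on the age of the latest information that one agent holds about another. For pairwise gossip, that age is governed by a Susceptible-Infectious-Susceptible (SIS) epidemic. They note that continuous-time algorithms escape their method. Indeed, with a permanent noisy link, an agent always has fresh information about its neighbours, but none of it is exact.

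We ask whether there is nevertheless an exchange rate between the two settings. *How many perfect exchanges is a permanent noisy link worth, and can an algorithm collect that full value?*

### A. State of the art

Most results on averaging in open systems concern a given algorithm, such as gossip [3], dynamic consensus [4], linear consensus on random graphs [5], or noisy randomized consensus [6]. The algorithm-independent bounds of [1], [2] require discrete exchanges.

For closed systems in discrete time, lower bounds on computation over noisy channels appear in [7], [8]. Bounding a noisy network by a percolation model is an idea of Evans and Schulman [9], developed by Polyanskiy and Wu [10]. Our first theorem adapts it to the squared error, continuous time and replacements. Its proof uses differential inequalities indexed by sets of agents, like the entropy hierarchies of Lacker [11] and of Lacker, Yeung and Zhou [12].

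Our second theorem involves a factor $2/\pi$. This factor is familiar from one-bit estimation [14], and from the gap between the bound of [9] and the threshold of majority gates with many inputs [13]. Our algorithms first listen and then amplify, as do protocols for noisy rumor spreading [15]. These works do not address the tracking of an average under replacements.

### B. Contribution

Theorem 1 holds for every network. It shows that a link of signal-to-noise ratio $\lambda$ is worth at most perfect exchanges at rate $\lambda$. This rate is exact to first order for weak links and symmetric binary values.

Theorems 2 and 3 give matching bounds and algorithms when agents sense the mean of all signals. The table compares them with the optimal performance under gossip (Lemma 3). The effective sample size and the exponent $\alpha$ are defined in Sections III and VI.

| | Gossip at rate $\rho$ | Mean-field sensing at ratio $\rho$ |
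|---|---|---|
| Threshold for unbounded effective sample size | $3$ | $16/\pi$ |
| Effective sample size above the threshold | $N^{1-2/(\rho-1)+o(1)}$ | $N^{1-2/\alpha+o(1)}$ |
| Order of the relative error | $\min\{1,\frac{\ln N}{\rho}\}$ | $\min\{1,\frac{\ln N}{\rho}+\frac1{\sqrt\rho}\}$ |

In the last column, the first two rows concern sub-Gaussian values and time-averaged performance. The third concerns bounded values and $1\le\rho\le N^2$.

## II. Notations

We write $[N]=\{1,\dots,N\}$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. We denote mutual information by $I$ and relative entropy by $\mathrm{KL}$. A variable $X$ is *sub-Gaussian with proxy* $v$ if $\mathbb Ee^{\theta X}\le e^{v\theta^2/2}$ for all real $\theta$. The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on $N$ and, in impossibility results, never on the algorithm.

## III. Problem statement

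### A. System description

As in [1], there are $N\ge2$ labels, and the agent holding each label is replaced at the times of an independent Poisson process of rate $\lambda_r$. Every agent, initial or arriving, has an i.i.d. value of mean zero and variance $\sigma^2>0$. It inherits no memory. The current value at label $i$ is $x_i(t)$.

Agent $j$ sends to agent $i$ a signal $u_{ji}(t)\in[-1,1]$, which is received as

$$dY_{ji}=\sqrt{\lambda_{ji}}\;u_{ji}\,dt+dW_{ji}.\tag{1}$$

The $W_{ji}$ are independent standard Brownian motions, and $\lambda_{ji}\ge0$ is the signal-to-noise ratio of the link per unit of time. Some restriction of this kind is necessary, since noiseless or unbounded signals can carry a value to any precision arbitrarily fast.

### B. Objective

Agent $i$ outputs an estimate $y_i(t)$ of $\bar x(t)=\frac1N\sum_jx_j(t)$. The criterion is $C(t)=\frac1N\sum_i(\bar x(t)-y_i(t))^2$. We define the *relative error* $\varepsilon(t)$ and the *effective sample size* $\Gamma(t)$ by

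$$\mathbb EC(t)=\frac{\sigma^2}{N}\,\varepsilon(t)=\frac{\sigma^2}{N^2}\big(N-\Gamma(t)\big).$$

Agents that each know $k$ current values, and nothing about the others, achieve $\Gamma=k$.

## IV. Knowledge sets

### A. Definitions

**Definition 1.** The *knowledge set* $\omega_i(t)$ consists of the arrival time of the current agent $i$, its value, a private random seed, and the increments of the signals it has received since its arrival. An *algorithm* specifies each $u_{ij}(t)$ and $y_i(t)$ as a measurable function of $(t,\omega_i(t))$. These functions may depend on the labels and on all parameters of the model.

Let $\xi_j$ collect the replacement times, values and seeds of label $j$, and let $\xi=(\xi_j)_j$. We solve (1) in the weak sense. Under a reference law $Q$, the $Y_{ji}$ are independent Brownian motions, independent of $\xi$. On any finite horizon, the law $P$ of the system is given by

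$$\frac{dP}{dQ}=\prod_{j,i}\exp\Big(\sqrt{\lambda_{ji}}\int u_{ji}\,dY_{ji}-\frac{\lambda_{ji}}2\int u_{ji}^2\,dt\Big).\tag{2}$$

By Girsanov's theorem, the $W_{ji}$ are Brownian motions under $P$, also conditionally on $\xi$. Strong solutions have this law whenever they exist.

### B. Properties of coalitions

For disjoint $A,B\subseteq[N]$, let $\omega_A=(\omega_i)_{i\in A}$, $S_B=\sum_{j\in B}x_j$ and

$$G_{A,B}(t)=\big\|\mathbb E[S_B(t)\mid\omega_A(t)]\big\|_2^2 .$$

This measures what the coalition $A$ knows about the sum over $B$. We have $G_{A,B}(0)=0$. Since agent $i$ knows $x_i$ and conditional expectations minimize the squared error,

$$\Gamma(t)\le1+\frac1{N\sigma^2}\sum_iG_{\{i\},[N]\setminus i}(t).\tag{3}$$

**Lemma 1.** *For $k\in A$, let $c_{jk}=\mathrm{Cov}(S_B,u_{jk}\mid\omega_A)$. Then $c_{jk}=0$ if $j\in A$, and otherwise*

$$\mathbb Ec_{jk}^2\le\sigma^2\mathbf 1_{j\in B}+G_{A\cup j,B\setminus j}-G_{A,B}.$$

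*Proof.* Let $m=\mathbb E[S_B|\omega_A]$ and $m'=\mathbb E[S_B|\omega_{A\cup j}]$. As $u_{jk}$ is a function of $\omega_j$, we have $c_{jk}=\mathbb E[(m'-m)u_{jk}|\omega_A]$. This vanishes if $j\in A$. In general, $|u_{jk}|\le1$ gives

$$\mathbb Ec_{jk}^2\le\|m'-m\|_2^2=\|m'\|_2^2-G_{A,B}.$$

This is the claim if $j\notin B$. If $j\in B$, then $m'=x_j+\mathbb E[S_{B\setminus j}|\omega_{A\cup j}]$, and the two terms are orthogonal because $\mathbb E[x_jS_{B\setminus j}]=0$. ∎

## V. General lower bound

To the network (1) we associate a *Poisson model* in the sense of [1]: agent $j$ passes all its knowledge to agent $i$ at the times of an independent Poisson process of rate $\lambda_{ji}$. In that model, let $T_{j\to i}(t)$ be the age of the latest information about label $j$ held by $i$ at time $t$. It is infinite if there is no such information.

**Theorem 1.** *For every network (1), every algorithm and every $t\ge0$,*

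$$\mathbb EC(t)\ge\frac{\sigma^2}{N^3}\sum_i\sum_{j\ne i}\Big(1-\mathbb E\,e^{-2\lambda_rT_{j\to i}(t)}\Big).\tag{4}$$

By [1, Propositions 1–3], the right-hand side is the optimal error in the Poisson model.

**Corollary 1.** *If $\lambda_{ji}\le\lambda_c/(N-1)$ for all $j\neq i$, then every algorithm obeys the SIS bound of [1, Theorem 3] with gossip rate $\lambda_c$.*

We first describe the ages by a Markov chain, and then show that the same chain controls the knowledge of coalitions.

### A. A Markov chain for the ages

Let $\lambda_{jA}=\sum_{k\in A}\lambda_{jk}$. Consider the chain on pairs of disjoint sets with generator

$$(\mathcal LF)_{A,B}=\lambda_r\sum_{k\in A}(F_{A\setminus k,B}-F_{A,B})+\sum_{j\notin A}\lambda_{jA}(F_{A\cup j,B\setminus j}-F_{A,B}).$$

Started from $(\{i\},[N]\setminus i)$, it describes the Poisson model read backwards from time $t$. The set $A_s$ holds the labels whose knowledge at time $t-s$ reaches agent $i$ at time $t$. A label enters it by sending to a member, and leaves it at the arrival time of its holder. The set $B_s$ holds the labels that have never entered. Thus $T_{j\to i}(t)$ is the time at which $j$ leaves $B$ if that time is at most $t$, and is infinite otherwise.

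### B. Evolution of the knowledge of a coalition

We use the filtering equation [16, Theorem 8.1]. Suppose that $dY=h\,dt+dW$, with $h$ bounded and adapted. Suppose that $dX=b\,dt+dM$ is square integrable, with $M$ a martingale orthogonal to $W$. Let hats denote conditional expectations given an initial $\sigma$-field and the past of $Y$. Then

$$d\hat X=\hat b\,dt+(\widehat{Xh}-\hat X\hat h)\cdot d\nu,$$

where $\nu$ is a Brownian motion.

**Proposition 1.** *Let $f_{A,B}=\sigma^2\sum_{j\in B}\lambda_{jA}$. The functions $G_{A,B}$ are Lipschitz, and almost everywhere*

$$G'\le(\mathcal L-2\lambda_r)G+f.$$

*Proof.* Fix $t$ and a small $h>0$. Condition on the set $R$ of replacements of labels of $A$ in $(t,t+h]$, and mark by a superscript $R$ the quantities computed under this conditional law. At time $t$ they agree with the unconditional ones.

Between the points of $R$, the knowledge $\omega_A$ grows only through the signals $Y_{jk}$ with $k\in A$. The sum $S_B$ has drift $-\lambda_rS_B$ and a pure-jump martingale part. The filtering equation and Itô's formula give

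$$\frac d{ds}G^R_{A,B}=-2\lambda_rG^R_{A,B}+\sum_{k\in A,\ j\notin A}\lambda_{jk}\,\mathbb E^R(c^R_{jk})^2.\tag{5}$$

The right-hand side is bounded, since $G^R_{A,B}$ and $\mathbb E^R(c^R_{jk})^2$ are at most $N\sigma^2$. The same holds for the subsets of $A$. There are three cases.

1. With probability $e^{-|A|\lambda_rh}$, $R$ is empty. Up to time $s$, this amounts to conditioning on no replacement in $A$ during $(t,s]$, an event determined by $\omega_A(s)$. Hence $c^R_{jk}=c_{jk}$, and $P(R=\emptyset)\,\mathbb E^R(c^R_{jk})^2\le\mathbb Ec_{jk}^2$. Lemma 1 bounds the last quantity.
2. For each $k\in A$, with probability $\lambda_rh+O(h^2)$, $R$ is a single replacement of $k$. The newcomer's value and seed are independent of the past, so the coalition retains only what $A\setminus k$ knows about $S_B$. By (5), $G^R_{A,B}(t+h)=G_{A\setminus k,B}(t)+O(h)$.
3. All other cases have total probability $O(h^2)$.

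The event $R=\emptyset$ is determined by $\omega_A(t+h)$, and revealing $R$ can only increase $G_{A,B}$. Therefore

$$P(R=\emptyset)\,G^\emptyset_{A,B}(t+h)\le G_{A,B}(t+h)\le\mathbb E\,G^R_{A,B}(t+h).$$

Both outer terms equal $G_{A,B}(t)+O(h)$ uniformly in $t$, which proves the Lipschitz property. Expanding the last term according to the three cases and letting $h\to0$ gives the inequality. ∎

*Proof of Theorem 1.* The matrix $e^{s\mathcal L}$ has nonnegative entries and $G(0)=0$. Proposition 1 thus gives

$$G(t)\le\int_0^te^{-2\lambda_rs}e^{s\mathcal L}f\,ds.$$

Now $f/\sigma^2$ is the rate at which labels leave $B$. At $(\{i\},[N]\setminus i)$, the right-hand side therefore equals $\sigma^2\sum_{j\ne i}\mathbb Ee^{-2\lambda_rT_{j\to i}(t)}$. Inserting this in (3) gives (4). ∎

*Proof of Corollary 1.* Adding exchanges can only reduce ages, so we may take all rates equal to $\lambda_c/(N-1)$ in (4). Only exchanges directed into $A$ from outside affect the chain. Its law is thus unchanged if $j\to i$ and $i\to j$ occur together, which is the Gossip model of [1]. ∎

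**Remark 1.** The exchange rate in Theorem 1 cannot be lowered. Take values $\pm\sigma$ and signals $u_{ji}=x_j/\sigma$. Let agent $i$, which arrived at time $t_i$, estimate $x_j(t)$ by $\sigma\sqrt{\lambda_{ji}}\int_{t_i}^te^{-\lambda_r(t-s)}dY_{ji}(s)$. The errors for different $j$ are uncorrelated. As all ratios tend to zero, their mean squares equal $\sigma^2(1-\lambda_{ji}\int_0^te^{-3\lambda_rs}ds)$ to first order. So does $\sigma^2(1-\mathbb Ee^{-2\lambda_rT_{j\to i}(t)})$.

## VI. Instantiation: mean-field sensing

From now on the unit of time is the mean lifetime, so that $\lambda_r=1$.

### A. Model and results

**Definition 2 (Mean-field model).** Each agent emits one signal $u_j\in[-1,1]$ and receives

$$dY_i=\sqrt\rho\;\bar u\,dt+dW_i,\qquad\bar u=\frac1N\sum_ju_j .$$

This is the network (1) with all $\lambda_{ji}=\rho/N$, self-links included, in which agent $i$ uses only $N^{-1/2}\sum_jY_{ji}$. Corollary 1 applies with $\lambda_c=\rho$.

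Let $\Gamma^*$ be the supremum over algorithms of $\liminf_{T\to\infty}\frac1T\int_0^T\Gamma(t)\,dt$. For $\beta>0$, define

$$V_\beta(a)=\int_0^ae^{-\beta v}dv,\qquad\kappa(\beta)=\sqrt{\frac{2\rho}\pi}\int_0^\infty e^{-a}\sqrt{V_\beta(a)}\,da .$$

The function $\kappa$ decreases strictly and continuously to $0$, and $\kappa(2)=\sqrt{\pi\rho}/4$. For $\rho\ge16/\pi$, there is thus a unique $\alpha\ge2$ with $\kappa(\alpha)=1$, that is,

$$\alpha=\frac{2\rho}\pi\Big(\int_0^1\sqrt{1-v^\alpha}\,dv\Big)^2.$$

**Theorem 2.** *Consider the mean-field model with a fixed $\rho$ and a fixed sub-Gaussian distribution of the values.*

1. *If $\rho<16/\pi$, then $\Gamma(t)\le K$ for all $N$, all $t$ and all algorithms.*
2. *If $\rho\ge16/\pi$, then $\Gamma^*=N^{1-2/\alpha+o(1)}$ as $N\to\infty$. The upper bound also holds for $\Gamma(t)$, uniformly in $t$ and in the algorithm.*

**Theorem 3.** *Consider the mean-field model with $1\le\rho\le N^2$, and let*

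$$\Lambda=\min\Big\{1,\ \frac{\ln N}\rho+\frac1{\sqrt\rho}\Big\}.$$

*Every algorithm satisfies $\varepsilon(t)\ge\Lambda/28$ at all times. If the values lie in $[-b,b]$, some algorithm satisfies $\varepsilon(t)\le K(b/\sigma)^2\Lambda$ for all large $t$, where $K$ is universal.*

Theorem 2 reflects a race. The average enters $\bar u$ as a fluctuation of variance $1/N$, which must be amplified before a single agent can detect it. That variance can grow at rate at most $\alpha$, while the relevance of the information decays at rate $2$.

We prove the limitations in this section. The algorithms, which use no labels and store a bounded number of real variables, are analyzed in the Appendix.

### B. Muting an agent

A *window* is a time interval, re-indexed as $[0,s]$, at the start of which the memories of the agents are independent. Within a window, $\xi_j$ denotes the initial memory of label $j$ together with its subsequent replacement times, values and seeds, and $Y_j$ starts from $0$.

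Every interval is a window conditionally on the history preceding it, since the memories are then deterministic. To allow intervals that begin before the system starts, we extend the replacements to negative times, with zero signals and nothing recorded. This does not change the law of the system.

For $J\subseteq[N]$, let $P^J$ be the law of the window when $u_J=\sum_{j\in J}u_j$ is omitted from the mean signal. The muted agents still listen and run the algorithm. Let $L_J=dP^J/dP$ and $\bar u_{-j}=\bar u-u_j/N$.

**Lemma 2.** *In a window of length $s$, the following hold.*

1. *$\mathbb E[L_J|\xi]=1$ and $\mathbb E[L_j^2|\xi]\le e^{\rho s/N}$.*
2. *$L_jL_k=L_{\{j,k\}}\exp\big(\frac\rho N\int_0^su_ju_k\big)$ for $j\neq k$.*
3. *Under $P^{\{j\}}$, the process $Y_j-\sqrt\rho\int\bar u_{-j}$ is a Brownian motion. This process, $\xi_j$ and $(\xi_k,Y_k)_{k\ne j}$ are independent.*

*Proof.* By Girsanov's theorem, $L_J=\exp(M_J-\frac12\langle M_J\rangle)$, where

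$$M_J=-\frac{\sqrt\rho}N\sum_i\int u_J\,dW_i,\qquad\langle M_J\rangle=\frac\rho N\int u_J^2 .$$

Claim 2 follows by expanding $(u_j+u_k)^2$. Claim 1 holds because $L_J$ and $L_j^2e^{-\langle M_j\rangle}$ are exponential martingales given $\xi$.

For claim 3, write $dP^{\{j\}}/dQ$ as a product over receivers, as in (2), with common drift $\sqrt\rho\,\bar u_{-j}$. This drift depends only on $(\xi_k,Y_k)_{k\ne j}$. Given these variables, the only nonconstant factor is that of receiver $j$, and it is the density of a deterministic shift of $Y_j$. ∎

### C. Speed of amplification

**Proposition 2.** *If $\beta>0$ and $\kappa(\beta)<1$, then in every window*

$$\mathrm{Var}\,\bar u(r)\le Ke^{\beta r}/N,$$

*where $K$ depends only on $\rho$ and $\beta$.*

*Proof. Step 1: response of one agent.* For a deterministic path $m$, let $\Phi_j(r,m)$ be the mean of $u_j(r)$ when $Y_j$ equals $\sqrt\rho\int m$ plus a Brownian motion independent of $\xi_j$.

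Consider two Brownian motions whose drifts are at $L^2$ distance $d$. Their total variation distance is that between $\mathcal N(0,1)$ and $\mathcal N(d,1)$, which is at most $d/\sqrt{2\pi}$. The means of any $[-1,1]$-valued function under these two laws thus differ by at most $d\sqrt{2/\pi}$.

Given $\xi_j$, the signal $u_j(r)$ depends only on the increments of $Y_j$ over $[(r-a)_+,r]$, where the age $a$ can be taken exponential with mean $1$. Hence

$$|\Phi_j(r,m)-\Phi_j(r,m')|\le\sqrt{\frac{2\rho}\pi}\int_0^\infty e^{-a}\Big(\int_{(r-a)_+}^r(m-m')^2\Big)^{1/2}da.\tag{6}$$

*Step 2: the mean signal is close to the mean response.* Let $e_j=u_j(r)-\Phi_j(r,\bar u)$ and $\bar e=\frac1N\sum_je_j$. We claim that

$$\|\bar e\|_2^2\le K(1+r)/N.\tag{7}$$

Since $|e_j|\le2$, we may assume $\rho r\le N$. We end the window at time $r$ and use a leave-one-out, or cavity, argument. Define

$$e_j'=u_j(r)-\Phi_j(r,\bar u_{-j}),\qquad F_j=\frac1N\sum_{k\ne j}\big(u_k(r)-\Phi_k(r,\bar u_{-j})\big).$$

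By (6), $|e_j-e_j'|$ and $|\bar e-F_j|$ are at most $K/N$. The variable $F_j$ depends only on $(\xi_k,Y_k)_{k\ne j}$, so Lemma 2(3) gives $\mathbb E[L_je_j'F_j]=0$. Therefore

$$\mathbb E[e_j\bar e]\le\mathbb E[(1-L_j)e_j\bar e]+K/N\le2\|1-L_j\|_2\|\bar e\|_2+K/N.$$

By Lemma 2(1), $\|1-L_j\|_2^2\le2\rho r/N$. Averaging over $j$ gives $\|\bar e\|_2^2\le K\sqrt{r/N}\,\|\bar e\|_2+K/N$, and (7) follows.

*Step 3: growth.* Let $\delta(r)^2=\mathrm{Var}\,\bar u(r)$. For an independent copy $\bar u'$ of $\bar u$, we have $\|\bar u(r)-\bar u'(r)\|_2=\sqrt2\,\delta(r)$. Apply (6) to this pair of paths. With (7) and Minkowski's inequality, this gives

$$\delta(r)\le K\sqrt{\frac{1+r}N}+\sqrt{\frac{2\rho}\pi}\int_0^\infty e^{-a}\Big(\int_{(r-a)_+}^r\delta^2\Big)^{1/2}da .$$

Let $M=\sup_re^{-\beta r/2}\delta(r)\le1$. The inner integral is at most $M^2e^{\beta r}V_\beta(a)$. Hence $M\le K/\sqrt N+\kappa(\beta)M$, and the result follows from $\kappa(\beta)<1$. ∎

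*Proof of Theorem 2.* Fix $i$, $t$ and $\beta>0$ with $\kappa(\beta)<1$. We have the telescoping decomposition

$$\sum_{j\ne i}x_j(t)=\sum_{k\ge0}D_k,\qquad D_k=e^{-k}\sum_{j\ne i}\big(x_j(t-k)-e^{-1}x_j(t-k-1)\big).$$

Condition on the history up to $t-k-1$, and consider the window $[t-k-1,t]$.

The $j$-th term of $D_k$ has the form $\iota x'-(\iota-\mathbb E\iota)\,x_j(t-k-1)$, where $\iota$ indicates a replacement and $x'$ is a fresh value. These terms are independent. By Hoeffding's lemma, $D_k$ is conditionally sub-Gaussian with proxy

$$v_k=e^{-2k}\sum_{j\ne i}\big(K+x_j(t-k-1)^2/4\big).$$

The unconditional mean of $v_k$ is at most $KNe^{-2k}$.

Let $P'$ be the law of the window when label $i$ receives the deterministic drift $\sqrt\rho\,\mathbb E\bar u(r)$ instead of $\sqrt\rho\,\bar u(r)$. Under $P'$, the signal $Y_i$ is independent of $\xi$. By data processing, Girsanov's theorem and Proposition 2,

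$$I\big((\xi_j)_{j\ne i};\,\xi_i,Y_i\big)\le I(\xi;Y_i)\le\mathrm{KL}(P\|P')=\frac\rho2\int_0^{k+1}\mathrm{Var}\,\bar u(r)\,dr\le\frac{Ke^{\beta k}}N .$$

If $D$ has proxy $v$ under a law $\mu$, then $(\mathbb E_\nu D)^2\le2v\,\mathrm{KL}(\nu\|\mu)$ for every law $\nu$ [17, Lemma 4.18]. We apply this to the posterior law of $(\xi_j)_{j\ne i}$ given $(\xi_i,Y_i)$. It shows that $\mathbb E[D_k|\xi_i,Y_i]$ has mean square at most $Kv_ke^{\beta k}/N$. That mean square is also at most $v_k$.

The knowledge set $\omega_i(t)$ is determined by the earlier history and by $(\xi_i,Y_i)$. Averaging over the history therefore gives

$$\big\|\mathbb E[D_k|\omega_i(t)]\big\|_2\le Ke^{-k}\min\{\sqrt N,\ e^{\beta k/2}\}.$$

We sum over $k$ and use (3). This yields $\Gamma(t)\le K$ if $\beta<2$, and $\Gamma(t)\le KN^{1-2/\beta}$ if $\beta>2$.

If $\rho<16/\pi$, we can choose $\beta<2$, which proves part 1. Otherwise every $\beta>\alpha$ is allowed, which proves the upper bound in part 2. The lower bound is trivial for $\rho=16/\pi$, since $y_i=x_i/N$ gives $\Gamma=1$. For $\rho>16/\pi$ it is proved in Appendix A. ∎

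### D. A limit on accuracy

A second limitation arises before any amplification takes place. The noise received while the agents first display their values is amplified along with those values.

**Proposition 3.** *Let $s>0$, $p=1-e^{-s}$ and $q=e^{\rho s/N}-1$. In the mean-field model, every algorithm satisfies*

$$\varepsilon(t)\ge\frac{N-1}N\cdot\frac p{1+q+(N-2)pq}.$$

*Proof.* Fix $i$. We may assume that $y_i=y_i(t)$ is square integrable. Condition on the history up to $t-s$. In the manner of Chapman and Robbins [18], we build from likelihood ratios a variable that is correlated with the target but orthogonal to every estimate.

Let $d_j=x_j(t)$ if label $j$ is replaced in the window $[t-s,t]$, and $d_j=0$ otherwise. Then $\mathbb Ed_j=0$, $\mathbb Ed_j^2=p\sigma^2$ and $\mathbb E|d_j|\le p\sigma$. Set $Z=\sum_{j\ne i}L_jd_j$.

By Lemma 2(3), $\mathbb E[y_iZ]=0$. By Lemma 2(1),

$$\mathbb E[\bar x(t)Z]=\frac{N-1}N\,p\sigma^2,\qquad\mathbb E[L_j^2d_j^2]\le(1+q)p\sigma^2 .$$

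For $j\ne k$ we have $\mathbb E[L_{\{j,k\}}d_jd_k]=0$, so Lemma 2(2) gives

$$\mathbb E[L_jL_kd_jd_k]\le q\,\mathbb E\big[L_{\{j,k\}}|d_jd_k|\big]\le qp^2\sigma^2 .$$

Thus $\mathbb EZ^2\le(N-1)p\sigma^2\big(1+q+(N-2)pq\big)$. By the Cauchy–Schwarz inequality, $\mathbb E(\bar x(t)-y_i)^2\ge\mathbb E[\bar x(t)Z]^2/\mathbb EZ^2$, which gives the result. ∎

### E. Comparison with the Gossip model

Consider the chain of Section V-A with all rates $\rho/(N-1)$, and let $T$ be the time at which a given label leaves $B$. The optimal steady-state performance in the Gossip model is

$$\Gamma_{\rm SIS}=1+(N-1)\,\mathbb Ee^{-2T},\qquad\varepsilon_{\rm SIS}=1-\Gamma_{\rm SIS}/N .$$

**Lemma 3.** *For all $N\geq 2$ and $\rho>0$,*

$$\tfrac18\min\{1,\ \rho^{-1}\ln N\}\le\varepsilon_{\rm SIS}\le3\rho^{-1}(1+\ln N).$$

*For fixed $\rho$, the quantity $\Gamma_{\rm SIS}$ is bounded in $N$ if $\rho<3$, and equals $N^{1-2/(\rho-1)+o(1)}$ if $\rho>3$.*

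The proof is in Appendix C.

*Proof of Theorem 3.* Corollary 1 and Lemma 3 give $\min\{1,\rho^{-1}\ln N\}\le8\varepsilon(t)$.

In Proposition 3, take $s=\rho^{-1/2}$. Then $s/2\le p\le s$ and $q\le2\sqrt\rho/N\le2$, so the denominator is at most $5$. Hence $\rho^{-1/2}\le20\varepsilon(t)$.

Adding the two bounds gives $\Lambda\le28\varepsilon(t)$. The matching algorithm is in Appendix B. ∎

For bounded values and $1\le\rho\le N^2$, the SIS bound thus gives the correct order of the mean-field error exactly when $\rho=O(\ln^2N)$.

## VII. Conclusion

The limitations derived in [1] for Poisson exchanges also constrain continuous-time algorithms with bounded signals, once rates are read as signal-to-noise ratios. Agents that sense only the mean signal face stronger limitations. Their threshold is $16/\pi$ instead of $3$, and their error contains an additional term of order $\rho^{-1/2}$ in the range of Theorem 3.

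The converses in Theorems 2 and 3 rely on the fact that muting one agent barely changes the law of the whole system. This fails when every link is observed separately. For the complete graph with separate links of ratio $\rho/N$, our results only place the threshold between $3$ and $16/\pi$. Its exact value remains open.

## Appendix

### A. The algorithm of Theorem 2

Let $\rho>16/\pi$ and fix $2<\gamma<\alpha<\beta$. We show that $\Gamma^*\ge cN^{(\gamma-2)/\beta}/\ln N$ for large $N$. Letting $\gamma$ and $\beta$ tend to $\alpha$ then completes the proof.

Let $f(z)=\tanh(\ell z)$. Let $Z$ be standard normal, and let $a$ be an independent exponential variable of mean $1$. Gaussian integration by parts gives

$$\sqrt\rho\,\mathbb E\Big[V_\gamma(a)f'\big(\sqrt{V_\gamma(a)}Z\big)\Big]=\sqrt\rho\,\mathbb E\Big[\sqrt{V_\gamma(a)}\,Zf\big(\sqrt{V_\gamma(a)}Z\big)\Big].$$

This tends to $\kappa(\gamma)>1$ as $\ell\to\infty$. Fix $\ell$ so that it equals $1+4\eta$ for some $\eta>0$.

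**Algorithm.** Time is divided into epochs of length $\tau=\beta^{-1}\ln N$. At the start of an epoch, agent $j$ sets $z_j=s_j$, the sign of $x_j$ minus a median of the value distribution. Ties are broken with the seed so that $s_j$ is uniform on $\{\pm1\}$. Then $\mu=\mathbb E[x_js_j]>0$. During the epoch,

$$dz_j=-\tfrac\gamma2z_j\,dt+dY_j,\qquad u_j=f(z_j),$$

and arriving agents start from $z_j=0$.

Measure time from the start of the epoch, and let $\theta=\mathbb E[\bar x(\tau)\bar u(\tau)]$, with signals taken just before the restart. At time $\tau+v$, for $0\le v<\tau$, agent $i$ outputs $e^{-v}\theta u_i(\tau)$ if it was present at time $\tau$. Otherwise it outputs $0$.

**Reduction to a sensitivity estimate.** Let $a_j(r)\le r$ be the time since $z_j$ was last reset. Let $z_j^0$ be the trajectory obtained with the same noise and resets but with $\bar u\equiv0$. The processes $(a_j,z_j^0)$ are i.i.d., and

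$$z_j(r)=z_j^0(r)+\sqrt\rho\int_0^{a_j(r)}e^{-\gamma v/2}\,\bar u(r-v)\,dv.\tag{8}$$

Run two copies of the epoch, with $s_1=+1$ and $s_1=-1$ and all other randomness in common. Since $f$ is increasing and Lipschitz, Picard iteration in (8) gives $z_j^+\ge z_j^-$ for all $j$. Hence $\Delta=\bar u^+-\bar u^-\ge0$.

Let $\mathcal S$ be the event that label $1$ is not replaced during the epoch. The values of newcomers are not used, so by symmetry

$$\theta=\mathbb E[x_1(\tau)\bar u(\tau)]=\tfrac\mu2e^{-\tau}\,\mathbb E[\Delta(\tau)\mid\mathcal S].\tag{9}$$

The same argument gives $\mathbb E[x_i(\tau)u_i(\tau)]\ge0$.

**Three events.** For large $N$, the following hold simultaneously with probability at least $1/2$ given $\mathcal S$.

*(a) In both copies, $|z_j-z_j^0|\le\zeta$ on $[0,\tau]$ for all $j$.* Here $\zeta\in(0,1]$ is fixed so that $\sqrt\rho\,\|f''\|_\infty\zeta/\gamma\le\eta$.

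By (8) and the Cauchy–Schwarz inequality, it suffices to exclude the event $\mathcal B=\{\int_0^\tau\bar u^2>\gamma\zeta^2/\rho\}$. The epoch is a window with initial memories $s_j$, and $\mathbb E\bar u=0$ by sign symmetry. Proposition 2, with an exponent in $(\alpha,\beta)$, gives $P(\mathcal B)\to0$.

Let $U$ be the number of labels not replaced during the epoch. It is binomial with mean $Ne^{-\tau}\ge1$, so $\mathbb EU^2\le2(\mathbb EU)^2$. By exchangeability,

$$P(\mathcal B|\mathcal S)=\mathbb E[\mathbf 1_{\mathcal B}U]/\mathbb EU\le\sqrt{2P(\mathcal B)}\to0.$$

Fixing $s_1$ at most doubles this probability.

*(b) For a constant $r_0$ and all $r\in[r_0,\tau]$,*

$$\frac{\sqrt\rho}N\sum_{j\ne1}X_j(r)\ge1+2\eta,\qquad\text{where }X_j=V_\gamma(a_j)f'(z_j^0).$$

Given $a_j(r)$, and if $a_j(r)<r$, the variable $z^0_j(r)$ is centered normal with variance $V_\gamma(a_j(r))$. Hence $\sqrt\rho\,\mathbb EX_j(r)\to1+4\eta$ as $r\to\infty$.

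On an interval of length $h\le1$, a replacement of $j$ has probability at most $h$. Without one, the expected oscillation of $X_j$ is at most $K\sqrt h$. We can thus fix $h$ and $r_0$ such that $\sqrt\rho\,\mathbb E\inf_{[r,r+h]}X_j\ge1+3\eta$ for all $r\ge r_0$. These infima are bounded, i.i.d. over $j\neq1$, and independent of $\mathcal S$. Chebyshev's inequality and a union bound over $O(\ln N)$ intervals show that (b) has probability tending to $1$.

*(c) In both copies, $|z_1^0|\le M$ on $[0,r_0]$.* For a large constant $M$, this has probability at least $3/4$ given $\mathcal S$.

**Growth on these events.** For $r\le r_0$, we have $z_1^+-z_1^-\ge2e^{-\gamma r_0/2}$ and $|z_1^\pm|\le M+1$. There is therefore a constant $c_0>0$ such that

$$\Delta(r)\ge c_0e^{\gamma r/2}/N\tag{10}$$

on $[0,r_0]$. Suppose that (10) holds on $[0,r)$ for some $r\in[r_0,\tau]$. By (8), for $j\ne1$,

$$z_j^+(r)-z_j^-(r)\ge\sqrt\rho\,V_\gamma(a_j(r))\,c_0e^{\gamma r/2}/N.$$

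By (a), the slope of $f$ between these two points is at least $f'(z_j^0)-\|f''\|_\infty\zeta$. We sum over $j$ and use (b) together with $V_\gamma\le1/\gamma$. This gives $\Delta(r)\ge(1+\eta)c_0e^{\gamma r/2}/N$. As $\Delta$ is right-continuous, (10) extends to all of $[0,\tau]$. By (9),

$$\theta\ge c\,e^{(\gamma/2-1)\tau}/N.$$

**Performance.** Agent $i$ survives from $\tau$ to $\tau+v$ with probability $e^{-v}$. Given that it does, the mean of $\bar x(\tau+v)u_i(\tau)$ is

$$e^{-v}\theta+(1-e^{-v})\,\mathbb E[x_i(\tau)u_i(\tau)]/N\ge e^{-v}\theta.$$

Hence $\mathbb E[2\bar xy_i-y_i^2]\ge e^{-3v}\theta^2$ at time $\tau+v$, and

$$\Gamma(\tau+v)\ge e^{-3v}N^2\theta^2/\sigma^2\ge c\,e^{-3v}N^{(\gamma-2)/\beta}.$$

Averaging over $v\in[0,\tau)$ proves the claim. ∎

### B. The algorithm of Theorem 3

Scale the values so that $b=1$. All constants below are universal. Define

$$\rho_k=20+2^{-k/2}\sqrt\rho,\qquad h_k(m)=e^{-9/(8\rho_k)}\sin(3m/2),\qquad R_k=\prod_{l<k}h_l'(0).$$

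Each $h_k'(0)$ lies in $[\sqrt2,3/2]$. Let $n$ be the first index with $R_n\ge\sqrt N$. Then $n\le\lceil\log_2N\rceil$ and $R_n\le\frac32\sqrt N$. For this last index, redefine $\rho_n=\sqrt\rho$.

An epoch consists of stages $0,\dots,n$, where stage $k$ lasts $\rho_k/\rho$. Its length $\tau$ satisfies

$$1/N\le\rho^{-1/2}\le\tau\le K(\rho^{-1}\ln N+\rho^{-1/2}).$$

If $\tau>1$, the output $0$ already satisfies the theorem. We thus assume $\tau\le1$.

**Algorithm.** Let $m_k$ be the time average of $\bar u$ over stage $k$. From its received signal, an agent $j$ present throughout stage $k$ computes

$$\hat m_{j,k}=m_k+Z_{j,k}/\sqrt{\rho_k},$$

where the $Z_{j,k}$ are independent standard normal variables. In stage $0$, the agents present at its start emit their values. In stage $k+1$, those that have computed $\hat m_{j,k}$ emit $\sin(\frac32\hat m_{j,k})$. All other agents emit $0$.

Let $X$ be the value of $\bar x$ at the start of the epoch, and let $\psi(m)=\mathbb E[X\mid\hat m_{i,n}=m]$. During the next epoch, agent $i$ outputs $\psi(\hat m_{i,n})$ if it has computed it, and $0$ otherwise.

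**Amplification error.** Condition on $\xi$ and on the noises of the stages before $k$. Since $\mathbb E\sin(\frac32(m+Z_{j,k}/\sqrt{\rho_k}))=h_k(m)$,

$$m_{k+1}=w_kh_k(m_k)+\nu_k.$$

Here $w_k\in[0,1]$ is the time-averaged fraction of agents emitting in stage $k+1$. The term $\nu_k$ is an average of $N$ conditionally independent centered variables, each of $L^4$ norm at most $K/\sqrt{\rho_k}$. Thus $\|\nu_k\|_4\le K/\sqrt{N\rho_k}$.

Let $\Pi$ be the number of replacements during the epoch. It is independent of $X$, and Poisson with mean $N\tau\ge1$, so $\|\Pi\|_4\le KN\tau$. Each replacement affects at most two stages, so $\sum_k(1-w_k)\le2\Pi/N$. Given the replacement times, $N(m_0-X)$ is a sum of at most $\Pi$ independent centered terms bounded by $1$. Hence $\|m_0-X\|_4\le K\sqrt{\tau/N}$.

Let $H_k=h_{k-1}\circ\dots\circ h_0$, so that $|H_k(x)|\le\min\{1,R_k|x|\}$ on $[-1,1]$. The errors $e_k=m_k-H_k(X)$ satisfy

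$$\frac{|e_{k+1}|}{R_{k+1}}\le\frac{|e_k|}{R_k}+(1-w_k)|X|+\frac{|\nu_k|}{R_{k+1}}.$$

We sum over $k$, using $\|X\|_4\le K/\sqrt N$ and $R_{k+1}\sqrt{\rho_k}\ge2^{k/4}\rho^{1/4}$. This gives $\|e_n\|_4\le K(\sqrt\tau+\tau+\rho^{-1/4})$. Adding the noise of the last stage,

$$\|\hat m_{i,n}-H_n(X)\|_4\le K\sqrt\tau.\tag{11}$$

**Inversion.** We have $H_n'(x)=R_n\prod_{k<n}\cos(\frac32H_k(x))$. Since $3/2<\pi/2$, we have $\cos(3z/2)\ge e^{-K|z|}$ on $[-1,1]$. Since $R_k\le2^{-(n-k)/2}R_n$,

$$\sum_{k<n}|H_k(x)|\le K+K\ln(1+R_n|x|).$$

It follows that $H_n'(x)\ge cR_n(1+R_n|x|)^{-K}$ on $[-1,1]$.

Let $X'$ be a conditionally independent copy of $X$ given $\hat m_{i,n}$. By the mean value theorem,

$$|X-X'|\le KR_n^{-1}\,|H_n(X)-H_n(X')|\,(1+R_n|X|+R_n|X'|)^K.$$

By (11), $\|H_n(X)-H_n(X')\|_4\le K\sqrt\tau$. By Hoeffding's inequality, each moment of $R_nX$ is bounded uniformly in $N$. The Cauchy–Schwarz inequality then gives

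$$\mathbb E\big(X-\psi(\hat m_{i,n})\big)^2=\tfrac12\mathbb E(X-X')^2\le K\tau/N.$$

**Performance.** At any time $t$ of the next epoch, $\mathbb E(\bar x(t)-X)^2\le4\tau\sigma^2/N$. Agent $i$ lacks an estimate with probability at most $2\tau$. This event depends only on the replacement times, so it contributes at most $2\tau\sigma^2/N$ to the error. Hence $\mathbb EC(t)\le K\tau/N$ at all times after the first epoch. Undoing the scaling gives $\varepsilon(t)\le K(b/\sigma)^2\Lambda$. ∎

### C. Proof of Lemma 3

When $|A_s|=k$, this size increases at rate $\rho k(N-k)/(N-1)\le\rho k$ and decreases at rate $k$. Thus $\mathbb E|A_s|\le e^{(\rho-1)s}$. Counting the entries into $A$ gives

$$(N-1)P(T\le s)\le\min\Big\{N,\ \rho\int_0^se^{(\rho-1)v}dv\Big\}\le e^{\rho s}-1.\tag{12}$$

For $s=\ln N/(2\rho)$, this yields $P(T\le s)\le1/2$. Hence $\varepsilon_{\rm SIS}\ge\frac14(1-N^{-1/\rho})\ge\frac18\min\{1,\rho^{-1}\ln N\}$.

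Let $T^0$ be the value of $T$ when replacements are ignored. Then

$$\mathbb ET^0=\sum_{k=1}^{N-1}\frac{N-k}{N-1}\cdot\frac{N-1}{\rho k(N-k)}\le\frac{1+\ln N}\rho.$$

The sequence of exchanges realizing $T^0$ occupies one label at a time, so it meets no replacement with conditional probability $e^{-T^0}$. Therefore $\mathbb Ee^{-2T}\ge\mathbb Ee^{-3T^0}\ge1-3\,\mathbb ET^0$, which gives the upper bound on $\varepsilon_{\rm SIS}$.

Inserting the first bound of (12) in $\mathbb Ee^{-2T}=\int_0^\infty2e^{-2s}P(T\le s)\,ds$ gives $\Gamma_{\rm SIS}\le K$ for $\rho<3$, and $\Gamma_{\rm SIS}\le KN^{1-2/(\rho-1)}$ for $\rho>3$.

Finally, let $\rho>3$ and fix a small $\eta>0$. Until it reaches $\eta N$, the size $|A_s|$ dominates a linear birth–death process with growth rate $g=(1-\eta)\rho-1$. With probability bounded away from zero, that process reaches $\eta N$ by time $g^{-1}\ln N$. At least $\eta N-1$ labels have then left $B$, so $\Gamma_{\rm SIS}\ge cN^{1-2/g}$. Letting $\eta\to0$ completes the proof. ∎
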